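\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\start}{\operatorname{start}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Finite-State Selectors for Regular Hybrid ASP Programs\\ with an Infinite Past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The splitting theorems for Hybrid Answer Set Programming (Hybrid ASP) build an answer set one time step after another, beginning with a first step. We consider programs that read a signal from an outside source and whose time has no first step. A selector for such a program is one function, the same at all times, that gives the present state from the past of the signal. Suppose that the program has finitely many rules, that signal and parameter values range over finite sets, and that the constraints and algorithms are monadic second-order properties of the past. We prove that if there is a Borel selector, then there is a finite-state selector. The theorem holds for every monadic second-order requirement on the past, so it is an analogue, for time without a beginning, of the finite-state part of the B\"uchi--Landweber theorem. The Borel hypothesis cannot be omitted. As an application, an algorithm finds a finite-state selector whenever a Borel selector exists. Existence is decidable when the past and the new input leave at most one next state. Decidability in general remains open.
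\end{abstract}

\bigskip
Hybrid ASP \cite{BR} lets logic programming rules consult outside sources while they describe a system evolving in time. Brik \cite{Brik} extended the splitting theorems of Lifschitz and Turner \cite{LT} to this language. He used them to compute answer sets at the times $0,\Delta t,2\Delta t,\ldots$ in turn, with functions called selectors making the choices at each step. The method needs two things: later facts must not affect earlier ones, and there must be a place to begin.

A program describing the steady operation of a system has the first property and lacks the second. Its times are $k\Delta t$ for all integers $k$. It splits at every time, but the splitting sets are not well-ordered. We can still ask for a selector, meaning a rule that determines the present state from everything the outside source has supplied so far. Such a rule reads an infinite history. It may count, compare the lengths of earlier episodes, and take limits in order to predict the source. Is any of this power ever needed?

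When time has a beginning and the requirement is expressible in monadic second-order logic (MSO), B\"uchi and Landweber \cite{BL} showed that a finite automaton can replace any strategy. With an infinite past this is false, because some selectors exist only as non-Borel functions obtained from the axiom of choice. The main result of this paper is that this is the only obstacle. \emph{Over finite alphabets, an MSO requirement on the past that is met by a time-invariant Borel selector is met by a finite-state selector.} Reversing time gives an equivalent statement. If an $\omega$-regular relation contains the graph of a Borel map $A^{\omega}\to B^{\omega}$ that commutes with the shift, then it contains the graph of an $\omega$-regular map that commutes with the shift.

The B\"uchi--Landweber theorem has been studied over countable ordinals \cite{Rab} and over real time with finitely varying signals \cite{RF}. In both settings a play has a first move. Ashkenazi-Golan, Flesch and Solan \cite{AFS} study the existence of equilibria in games with an infinite past. That a recursion with no first step can have solutions, but none that is a measurable function of the past input, is familiar from Tsirelson's equation \cite{Yor}. Our question also belongs to the Borel combinatorics of shift graphs \cite{KST}. There, without regularity assumptions, the existence of a Borel solution can be $\mathbf{\Sigma}^1_2$-complete \cite{TV}. In our setting it is witnessed by a finite object. We are not aware of an earlier finite-state theorem for Borel strategies with an infinite past.

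Section 1 recalls Hybrid ASP and the facts that we use about regular sets and ultrafilters. Section 2 states and proves the Finite-State Selector Theorem. Section 3 applies it to computing selectors and gives two examples. Section 4 concludes.

\section{Review of Hybrid ASP, Splitting and Regular Sets of Pasts}

We recall Hybrid ASP from \cite{BR,Brik}. A \emph{generalized position} $\mathbf p$ consists of a time $t(\mathbf p)$ and some parameter values. \emph{Stationary} and \emph{advancing} rules have the forms
\[
a:-\ L_1;\ldots;L_n:O,H \qquad\text{and}\qquad a:-\ L_1;\ldots;L_n:O,\mathit{Adv}.
\]
Here $a$ is a literal, and each $L_i$ is a finite list of literals, some of them preceded by $\mathit{not}$. The constraint set $O$ consists of tuples $\bar{\mathbf p}=(\mathbf p_1,\ldots,\mathbf p_n)$, for which we assume $t(\mathbf p_i)\le t(\mathbf p_n)$. The algorithm $H$ returns a truth value, and $\mathit{Adv}$ returns a set of positions later than $\mathbf p_n$. An \emph{initial condition} is a set $J$ of positions. For a set $Y$ of (literal, position) pairs, $GP_J(Y)$ consists of $J$ and the positions occurring in $Y$.

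Given $Y$, let $Y'$ be the least set with the following closure property. Take a rule and a tuple $\bar{\mathbf p}\in O$ of positions in $GP_J(Y)\cap GP_J(Y')$. Suppose that at each $\mathbf p_i$ the literals of $L_i$ without $\mathit{not}$ are in $Y'$, and those with $\mathit{not}$ are outside $Y$. If the rule is stationary and $H(\bar{\mathbf p})$ holds, then $(a,\mathbf p_n)\in Y'$. If it is advancing, then $(a,\mathbf q)\in Y'$ for all $\mathbf q\in \mathit{Adv}(\bar{\mathbf p})\cap GP_J(Y)$. The set $Y$ is an \emph{answer set} if it is consistent and $Y=Y'$.

A derivation of a pair with time at most $t$ involves only pairs with time at most $t$. So these pairs form a splitting set. Moreover, $Y$ is an answer set if and only if, for every $t$, its restriction to the times up to $t$ is an answer set of the corresponding bottom program.

\medskip
We turn to regular sets. A \emph{past} over a finite alphabet $C$ is a left-infinite word $x=\cdots x_{-2}x_{-1}x_0$, and $C^{-\omega}$ is the space of pasts with the product topology. For $t\le0$, the past $x_{\le t}$ is $x$ cut off after position $t$. For a finite word $u$, the past $xu$ is $x$ followed by $u$. Both are renumbered so as to end at $0$. For $t\le t'$ we write $x(t,t']=x_{t+1}\cdots x_{t'}$.

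A set of pasts is \emph{regular} if it is defined by an MSO sentence using the order of positions and the letters. Equivalently, its mirror image is $\omega$-regular. Regular sets are Boolean combinations of $F_\sigma$ sets, and it is decidable whether an MSO sentence holds in all pasts; see \cite{PP}.

We also use their algebraic description \cite{PP}. From a regular $R\subseteq C^{-\omega}$ one can compute a finite semigroup $S$, a finite set $Q$ on which $S$ acts from the right, a set $F\subseteq Q$, and surjections $h:C^+\to S$ and $h:C^{-\omega}\to Q$ with the following properties.
\begin{itemize}
\item The first map is a homomorphism, and $h(zw)=h(z)h(w)$ for a past $z$ and $w\in C^+$.
\item The value $h(\cdots w_2w_1w_0)$ depends only on the values $h(w_i)$. We call it their infinite product.
\item Each $h^{-1}(\tau)$ with $\tau\in Q$ is regular, and $R=h^{-1}(F)$.
\end{itemize}
The infinite product $\cdots sss$ is written $s^{-\omega}$ and is computable from $s$. Regrouping factors gives
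\begin{equation}\label{wilke}
(s^j)^{-\omega}=s^{-\omega}=s^{-\omega}s\quad(j\ge1),\qquad (ss')^{-\omega}=(s's)^{-\omega}s'.
\end{equation}
We write $S^1$ for a semigroup $S$ with a new identity $1$ adjoined.

\medskip
Finally, let $A$ be a finite alphabet and let $\beta A^+$ be the compact space of all ultrafilters on $A^+$. The product $qp$ of two ultrafilters is defined by
\[
X\in qp\iff \{u:\{v:vu\in X\}\in q\}\in p .
\]
That is, the later word $u$ is chosen first, and the earlier word $v$ after it. This product is associative, and it is continuous in $p$ for fixed $q$. Consequently every nonempty closed subsemigroup $\mathbf S$ of $\beta A^+$ contains an idempotent $e$ such that $e\mathbf Se$ is a group with identity $e$ \cite[Chapters 1, 2 and 4]{HS}. Such an $e$ is called a \emph{minimal idempotent} of $\mathbf S$.

\section{The Finite-State Selector Theorem}

Fix finite nonempty alphabets $A$ of inputs and $B$ of outputs. Fix a regular \emph{requirement} $R\subseteq(A\times B)^{-\omega}$, with $S,Q,F,h$ as above.

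A \emph{selector} is a function $f:A^{-\omega}\to B$. Its \emph{trace} on $x$ is the past $\hat f(x)$ whose letter at position $t$ is $(x_t,f(x_{\le t}))$. The same function is applied at every time, so selectors are time-invariant by definition. The selector \emph{realizes} $R$ if $\hat f(x)\in R$ for all $x$.

A selector is \emph{Borel} if all the sets $f^{-1}(b)$ are Borel, and \emph{finite-state} if they are all regular. In the second case the pasts fall into finitely many regular classes, the class of $x$ determines $f(x)$, and the class of $xa$ depends only on $a$ and the class of $x$. That is, once its state is known at one moment, the selector runs as a finite automaton.

\medskip
We now describe the finite objects that will witness realizability. Consider a pair $\sigma=(\tau,g)$ with $\tau\in Q$ and $g:A^+\to B$. Put $\start(\sigma)=\tau$, and for $u=a_1\cdots a_n$ put
\[
\sigma[u]=h\bigl((a_1,g(a_1))\,(a_2,g(a_1a_2))\cdots(a_n,g(u))\bigr)\in S .
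\]
We call $\sigma$ a \emph{plan} if $\tau\in F$ and $\tau\,\sigma[u]\in F$ for all $u\in A^+$. That is, a plan is an ordinary strategy, with a first move, that keeps the requirement true after a past of value $\tau$.

The \emph{residual} of $\sigma$ after $v\in A^+$ is the plan $\sigma\cdot v=(\tau\sigma[v],\ u\mapsto g(vu))$. The plans form a closed subset of the compact space $Q\times B^{A^+}$, and $\sigma\mapsto\sigma\cdot v$ is continuous. For $p\in\beta A^+$, let $\sigma[p]$ and $\sigma\cdot p$ be the limits of $\sigma[u]$ and $\sigma\cdot u$ along $p$. Then $\sigma[p]$ is continuous in $p$. Taking limits first along $q$ and then along $p$ gives
\begin{equation}\label{action}
\sigma[qp]=\sigma[q]\,(\sigma\cdot q)[p],\qquad \sigma\cdot(qp)=(\sigma\cdot q)\cdot p,\qquad \start(\sigma\cdot q)=\start(\sigma)\,\sigma[q].
\end{equation}
We also put $\sigma[1]=1$ and $\sigma\cdot1=\sigma$.

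Let $\Theta=(\theta_i)_{i\in I}$ be a finite family of plans. The \emph{record} of a word $u$ is $\Theta[u]=(\theta_i[u])_{i\in I}\in S^I$, and the record of an ultrafilter is defined in the same way. Let $K\subseteq S^I$ be nonempty. Given $\tau\in Q$ and $Z\subseteq S^1$, an index $i$ is \emph{admissible at} $s\in Z$ if
\[
\start(\theta_i)=\tau s\qquad\text{and}\qquad s\,r(i)\in Z\ \text{ for all }r\in K .
\]
We say that $\Theta$ \emph{synchronizes} $K$ if there are $\tau\in Q$, a set $Z\subseteq S^1$ containing $1$, a subsemigroup $E$ of $S$, and $r_1,\ldots,r_m\in K$ with $m\ge1$, such that:
\begin{itemize}
\item $s^{-\omega}=\tau$ for all $s\in E$;
\item for every $s_0\in Z$ there are indices $i_1,\ldots,i_m$ such that, with $s_l=s_{l-1}\,r_l(i_l)$, each $i_l$ is admissible at $s_{l-1}$, and $s_m\in E$.
\end{itemize}
In other words, suppose that the input arrives in pieces whose records lie in $K$. Admissible plans keep the accumulated value in $Z$. If the next records happen to be $r_1,\ldots,r_m$, the value can be steered into $E$, wherever in $Z$ it was.

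The family $\Theta$ is a \emph{certificate} for $R$ if:
\begin{itemize}
\item[(C1)] for every $r\in\Theta[A^+]$ there is an $i$ with $\start(\theta_i)=r(i)^{-\omega}$;
\item[(C2)] $\Theta$ synchronizes every nonempty subset of $\Theta[A^+]$.
\end{itemize}
Each condition remains true when more plans are added to $\Theta$.

\stmt{Theorem 1.} \emph{(The Finite-State Selector Theorem.) Let $A$ and $B$ be finite and let $R\subseteq(A\times B)^{-\omega}$ be regular. The following are equivalent.
\begin{enumerate}
\item[(1)] A Borel selector realizes $R$.
\item[(2)] $R$ has a certificate.
\item[(3)] A finite-state selector realizes $R$.
\end{enumerate}}

Since regular sets are Borel, (3) implies (1). We prove that (1) implies (2) by examining the selector on pasts drawn from ultrafilters. We then prove that (2) implies (3) by cutting every past into suitable pieces.

\medskip
Let $\mathbf u=(u_0,u_1,\ldots)$ range over $(A^+)^\omega$, and let $p_0,p_1,\ldots\in\beta A^+$. A \emph{$(p_0,p_1,\ldots)$-tree} is a nonempty set $T$ of finite sequences of words, closed under initial segments, such that
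\[
\{u:(u_0,\ldots,u_{i-1},u)\in T\}\in p_i\quad\text{whenever }(u_0,\ldots,u_{i-1})\in T .
\]
Such a tree has an infinite branch, and the intersection of two such trees is again one. The next lemma is a form of Louveau's Ramsey theorem for ultrafilters \cite{Lou}. We include a short proof.

\stmt{Lemma 1.} \emph{A Borel function from $(A^+)^\omega$ to a finite set is constant on the infinite branches of some $(p_0,p_1,\ldots)$-tree. The constant does not depend on the tree.}

\pf{Proof.} Since trees can be intersected, it suffices to find, for a Borel set $X$, a tree whose branches all lie in $X$ or all lie outside $X$. Consider the game in whose round $i$ player I chooses $U_i\in p_i$ and player II chooses $u_i\in U_i$. Player I wins if $\mathbf u\in X$. Borel games on an arbitrary set of moves are determined, by Martin's theorem \cite[Theorem 20.5]{Kec}.

A winning strategy for I gives a tree whose branches lie in $X$. Suppose that II has a winning strategy. At any position before round $i$, the set of its answers to all possible $U_i$ belongs to $p_i$, since otherwise I could play the complement of that set. Fix for each answer one move that produces it, and continue from there. This gives a tree whose branches lie outside $X$. $\square$

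\stmt{Lemma 2.} \emph{Suppose that a Borel selector realizes $R$. Then there are plans $\sigma_p$, for $p\in\beta A^+$, such that for all $p$ and $q$}
\[
\text{(a)}\quad\sigma_{qp}=\sigma_{pq}\cdot p,\qquad\qquad\text{(b)}\quad\start(\sigma_p)=\sigma_p[p]^{-\omega}.
\]

\pf{Proof.} Let $f$ be the selector. Each past $x$ determines the plan
\[
\Phi(x)=\bigl(h(\hat f(x)),\ u\mapsto f(xu)\bigr).
\]
The map $\Phi$ is Borel, and $\Phi(xu)=\Phi(x)\cdot u$. Apply Lemma 1 to each coordinate of the map $\mathbf u\mapsto\Phi(\cdots u_2u_1u_0)$. Let $\langle p_0,p_1,\ldots\rangle\in Q\times B^{A^+}$ consist of the resulting constants. Any finitely many of them are attained together on a tree. Since the set of plans is closed, $\langle p_0,p_1,\ldots\rangle$ is a plan. Put $\sigma_p=\langle p,p,\ldots\rangle$.

We first show that
\begin{equation}\label{step}
\langle p_0,p_1,p_2,\ldots\rangle=\langle p_1,p_2,\ldots\rangle\cdot p_0 .
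\end{equation}
Write $\sigma'=\langle p_1,p_2,\ldots\rangle$ and fix a coordinate. For $u_0$ in a set belonging to $p_0$, the plans $\sigma'\cdot u_0$ and $\sigma'\cdot p_0$ agree in this coordinate. For each such $u_0$, this coordinate of $\Phi(\cdots u_2u_1)\cdot u_0$ depends on finitely many coordinates of $\Phi(\cdots u_2u_1)$. So it agrees with that of $\sigma'\cdot u_0$ on the branches of some $(p_1,p_2,\ldots)$-tree. Placing these trees after their respective words $u_0$ gives a $(p_0,p_1,\ldots)$-tree, which proves (\ref{step}).

Next let $T$ be a $(qp,qp,\ldots)$-tree. By the definition of $qp$, there is a $(p,q,p,q,\ldots)$-tree such that $(v_0u_0,v_1u_1,\ldots)$ is a branch of $T$ for each of its branches $(u_0,v_0,u_1,v_1,\ldots)$. The two sequences describe the same past. Hence $\langle p,q,p,q,\ldots\rangle=\sigma_{qp}$, and likewise $\langle q,p,q,p,\ldots\rangle=\sigma_{pq}$. Now (a) follows from (\ref{step}).

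For (b), put $s=\sigma_p[p]$. We choose $u_0,u_1,\ldots$ so that $\start(\Phi(\cdots u_1u_0))=\start(\sigma_p)$ and
\[
\Phi(\cdots u_{i+2}u_{i+1})[u_i]=\sigma_p[u_i]=s\qquad\text{for all }i .
\]
The condition on the start holds if $\mathbf u$ follows a suitable $(p,p,\ldots)$-tree. The equality $\sigma_p[u_i]=s$ restricts $u_i$ to a member of $p$. Once $u_i$ is chosen, the remaining equality holds if $(u_{i+1},u_{i+2},\ldots)$ follows a suitable $(p,p,\ldots)$-tree. Thus each word has to lie in finitely many members of $p$, and the choice is possible. The trace of $f$ on $\cdots u_1u_0$ is then an infinite product of words of value $s$, so $\start(\sigma_p)=s^{-\omega}$. $\square$

\medskip
Let $e$ be a minimal idempotent of a closed subsemigroup $\mathbf S$. Lemma 2(a) with $p=q=e$ gives $\sigma_e\cdot e=\sigma_e$. If $p\in e\mathbf Se$ and $q$ is its inverse in this group, then $qp=pq=e$, and Lemma 2(a) gives $\sigma_e\cdot p=\sigma_e$. Therefore
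\begin{equation}\label{fixed}
\sigma_e\cdot(qe)=\sigma_e\cdot(eqe)=\sigma_e\qquad\text{for all }q\in\mathbf S^1 .
\end{equation}
That is, after any input from $\mathbf S$, the input $e$ returns the selector to the same plan.

\stmt{Lemma 3.} \emph{Suppose that a Borel selector realizes $R$. For every nonempty $D\subseteq\beta A^+$ there is a finite family $\Theta$ of plans that synchronizes $\Theta[D]$.}

\pf{Proof.} Let $\mathbf S$ be the smallest closed subsemigroup containing $D$, and let $e$ be a minimal idempotent of $\mathbf S$. Put $\sigma=\sigma_e$ and
\[
\tau=\start(\sigma),\qquad Z=\{\sigma[q]:q\in\mathbf S^1\},\qquad E=\{\sigma[qe]:q\in\mathbf S^1\}.
\]
By (\ref{action}) and (\ref{fixed}), $p\mapsto\sigma[p]$ is a homomorphism on $\mathbf S^1e$. So $E$ is a semigroup.

Let $\varepsilon=\sigma[e]$, so that $\tau=\varepsilon^{-\omega}$ by Lemma 2(b). Let $s=\sigma[qe]\in E$. Then $s\varepsilon=s$. Also $\varepsilon s=\sigma[eqe]$ lies in the image of $e\mathbf Se$, which is a finite group with identity $\varepsilon$. So some power of $\varepsilon s$ is $\varepsilon$, and (\ref{wilke}) gives
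\[
s^{-\omega}=(s\varepsilon)^{-\omega}=(\varepsilon s)^{-\omega}\varepsilon=\varepsilon^{-\omega}\varepsilon=\tau .
\]

It remains to replace $e$ by a finite sequence of elements of $D$. Call $(\sigma[q],\sigma\cdot q)$, for $q\in\mathbf S^1$, an \emph{orbit pair}. If $(s,\theta)$ is an orbit pair and $q\in\mathbf S$, then $(s\,\theta[q],\theta\cdot q)$ is an orbit pair by (\ref{action}). Every orbit pair $(s,\theta)$ satisfies
\begin{equation}\label{orbit}
\start(\theta)=\tau s,\qquad s\,\theta[d]\in Z\ \text{ for all }d\in D,\qquad s\,\theta[e]\in E .
\end{equation}
For a nonempty sequence $w=(d_1,\ldots,d_m)$ in $D$, write $s_0\xrightarrow{w}s_m$ if there are orbit pairs $(s_{l-1},\theta_l)$ with $s_l=s_{l-1}\theta_l[d_l]$ for $l=1,\ldots,m$. Let $\mathbf S'$ consist of those $q\in\mathbf S$ with the following property: for every finite set $O$ of orbit pairs there is one sequence $w$ such that
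\[
s\xrightarrow{w}s\,\theta[q]\qquad\text{for all }(s,\theta)\in O .
\]

Clearly $D\subseteq\mathbf S'$. For a fixed $O$ the condition depends only on finitely many values $\theta[q]$, which are continuous in $q$. So $\mathbf S'$ is closed. Let $q,q'\in\mathbf S'$ and let $O$ be given. Take $w$ for $q$ and $O$, and take $w'$ for $q'$ and $\{(s\,\theta[q],\theta\cdot q):(s,\theta)\in O\}$. By (\ref{action}), the concatenation $ww'$ works for $qq'$ and $O$. So $\mathbf S'$ is a subsemigroup. It follows that $\mathbf S'=\mathbf S$, and in particular $e\in\mathbf S'$.

Let $O$ contain one orbit pair $(s,\theta)$ for each $s\in Z$. By (\ref{orbit}), the sequence $w$ for $e$ and $O$ leads from every $s\in Z$ to an element of $E$. Let $\Theta$ consist of the finitely many plans used along the way, and put $r_l=\Theta[d_l]$. By (\ref{orbit}), each of these plans is admissible at the element where it is used. $\square$

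\pf{Proof that (1) implies (2).} By Lemma 2(b), the open sets $\{p:\start(\theta)=\theta[p]^{-\omega}\}$, one for each plan $\theta$, cover $\beta A^+$. By compactness some finite set of plans satisfies (C1). Since both conditions survive the addition of plans, it suffices to find a finite set satisfying (C2).

Suppose that there is none. For each finite set $\Theta$ of plans choose a nonempty $U_\Theta\subseteq A^+$ such that $\Theta$ does not synchronize $\Theta[U_\Theta]$. If $\Theta\subseteq\Theta'$, then $\Theta$ does not synchronize $\Theta[U_{\Theta'}]$ either. Take an ultrafilter on the collection of finite sets of plans that contains $\{\Theta':\Theta'\supseteq\Theta\}$ for every $\Theta$. For fixed $\Theta$ there are finitely many possibilities for $\Theta[U_{\Theta'}]$. Let $K_\Theta$ be its limit as $\Theta'$ varies along this ultrafilter. Then $K_\Theta$ is a nonempty subset of $\Theta[A^+]$ that $\Theta$ does not synchronize. For $\Theta\subseteq\Theta'$, restriction of records maps $K_{\Theta'}$ onto $K_\Theta$.

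Put $D=\{p\in\beta A^+:\Theta[p]\in K_\Theta\text{ for all }\Theta\}$. Given $\Theta$ and $r\in K_\Theta$, the sets
\[
\{p:\Theta[p]=r\text{ and }\Theta'[p]\in K_{\Theta'}\},\qquad \Theta'\supseteq\Theta,
\]
are closed and nonempty, and they decrease as $\Theta'$ grows. By compactness they have a common point, which lies in $D$. Hence $\Theta[D]=K_\Theta$ for every $\Theta$. This contradicts Lemma 3. $\square$

\medskip
We now start from a certificate and construct a selector. The first step makes the plans finite-state.

\stmt{Lemma 4.} \emph{If $R$ has a certificate, then it has a certificate $\Theta=((\tau_i,g_i))_{i\in I}$ with the following property. There is a deterministic finite automaton whose state after reading $u\in A^+$ is $\Theta[u]$, and each $g_i(ua)$ is determined by $a$ and the state after $u$.}

\pf{Proof.} Let $\Theta^0=((\tau_i,g^0_i))_{i\in I}$ be a certificate and put $V=\Theta^0[A^+]$. For $r\in V$ choose a word $u_r$ with record $r$. For the additional state $\mathbf 1=(1,\ldots,1)$ let $u_{\mathbf 1}$ be empty. The automaton starts in $\mathbf 1$. In state $r$, on the letter $a$, it outputs $(g^0_i(u_ra))_{i\in I}$ and moves to $\Theta^0[u_ra]$. These outputs define the functions $g_i$.

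By induction, the state after $u$ is the new record $\Theta[u]$. So $\Theta[A^+]\subseteq V$, and the starts are unchanged. It follows that the new pairs are plans and that they satisfy (C1) and (C2). $\square$

\medskip
Fix such a certificate. Let $\eta:A^+\to N$ be the homomorphism onto the transition semigroup of its automaton, and give the empty word the value $1\in N^1$. The record of $u$ depends only on $n=\eta(u)$, and we write it as $\Theta[n]$.

Let $W\subseteq F$ be the set of starts of plans. By passing to residuals, for every $\tau\in W$ and $a\in A$ we can fix a letter $b(\tau,a)$ with $\tau\,h(a,b(\tau,a))\in W$. A selector $f$ \emph{starts well} on $x$ if $h(\hat f(x_{\le t}))\in W$ for all sufficiently early $t$. A set of pasts is \emph{covered} if there are finitely many finite-state selectors such that, on each of its members, one of them starts well. Finite unions of covered sets are covered.

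Below, every set of pasts that we call regular is described using regular sets, finite automata running on segments, and quantification over positions. Such descriptions translate directly into MSO.

\stmt{Lemma 5.} \emph{If $A^{-\omega}$ is covered, then a finite-state selector realizes $R$.}

\pf{Proof.} Let $f_1,\ldots,f_k$ be the selectors. The set of pasts on which $f_i$ starts well is regular, and it contains $x$ if and only if it contains $xa$. Put $f(x)=f_i(x)$ for the least $i$ such that $f_i$ starts well on $x$. The same $i$ is then used at all $x_{\le t}$. So $f$ is finite-state and starts well on every past.

Define $f'(x)$ as follows. If $h(\hat f(x_{\le t}))\in W$ for all $t\le0$, put $f'(x)=f(x)$. Otherwise there is a first $t$ at which this fails. Begin with the value $h(\hat f(x_{\le t-1}))\in W$, answer the inputs $x_t,\ldots,x_0$ by the rule $b(\cdot,\cdot)$ while updating the value, and let $f'(x)$ be the last answer. Then $f'$ is finite-state, and $h(\hat{f'}(x))\in W\subseteq F$ for all $x$. $\square$

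\medskip
To cover all pasts we use markers, as in symbolic dynamics \cite{Kri}, together with an induction on a finite semigroup in the spirit of the deterministic factorizations of \cite{Col}.

A \emph{marker} is a regular set $M\subseteq A^{-\omega}$. The \emph{$M$-cuts} of $x$ are the positions $t$ with $x_{\le t}\in M$. Thus whether $t$ is a cut does not depend on the input after $t$. An \emph{$M$-segment} is a word $x(t,t']$ between two $M$-cuts $t<t'$, and it is an \emph{$M$-block} if the cuts are consecutive. Its \emph{type} is its image under $\eta$. The marker $M$ is \emph{recurrent} on $x$ if $x$ has infinitely many $M$-cuts. It is \emph{uniform} on $x$ if, in addition, all sufficiently early $M$-blocks have the same type.

\stmt{Lemma 6.} \emph{Let $M$ be a marker.
\begin{enumerate}
\item[(a)] The set of pasts on which $M$ is uniform is covered.
\item[(b)] For every $k$ there are a marker $M'\subseteq M$ and a covered set with the following property. If $x$ is outside this set and $M$ is recurrent on $x$, then $M'$ is recurrent on $x$, and every $M'$-block of $x$ consists of at least $k$ $M$-blocks.
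\end{enumerate}}

\pf{Proof.} (a) Given $n\in N$, use (C1) to choose $i$ with $\tau_i=s^{-\omega}$, where $s=\Theta[n](i)$. Let $f_n$ start $g_i$ afresh after every $M$-cut, and give a fixed output where there is no earlier cut. This selector is finite-state. Suppose that $M$ is recurrent on $x$ and all early $M$-blocks have type $n$. At the early cuts the trace has value $s^{-\omega}=\tau_i$. Between them its value is the start of a residual of $(\tau_i,g_i)$. So $f_n$ starts well on $x$.

(b) For distinct $n,n'\in N$, let $M_{n,n'}$ mark those $M$-cuts at which the last two $M$-blocks have the types $n,n'$, in this order. It never marks two consecutive $M$-cuts. If $M$ is recurrent but not uniform on $x$, then some $M_{n,n'}$ is recurrent on $x$. Order the pairs $(n,n')$, and let $M'$ agree along $x$ with the first $M_{n,n'}$ that is recurrent on $x$, if there is one. This choice is regular and is the same for $x$ and all $x_{\le t}$, so $M'$ is a marker. By (a), this proves (b) for $k=2$. Iterating gives every power of $2$. $\square$

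\medskip
If $M$ is recurrent on $x$, let $P_M(x)$ be the set of those $n\in N$ that are types of $M$-segments ending arbitrarily early. This set is nonempty, and it contains the type of every $M$-segment that ends sufficiently early. If $M'\subseteq M$ is also recurrent on $x$, then $P_{M'}(x)\subseteq P_M(x)$.

\stmt{Lemma 7.} \emph{For every marker $M$ and every nonempty $P\subseteq N$, the set
\[
X=\{x: M\text{ is recurrent on }x\text{ and }P_M(x)=P\}
\]
is covered.}

\pf{Proof.} We use induction on $|P|$, for all markers at once. We will define finitely many markers $M'\subseteq M$, none of them depending on $x$. For each of them, the pasts $x\in X$ on which $M'$ is recurrent and $P_{M'}(x)\ne P$ form a covered set, by the induction hypothesis. We discard these sets. So for each of these markers we may assume:
\begin{equation}\label{minimal}
\text{if $M'$ is recurrent on $x$, then }P_{M'}(x)=P .
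\end{equation}

\emph{Attempts.} A \emph{pattern} is a nonempty sequence $\pi=(n_1,\ldots,n_m)$ in $P$. The \emph{$\pi$-attempt} from an $M$-cut $t_0$ has $m$ phases. Phase $l$ begins at $t_{l-1}$ and ends at the first $M$-cut $t_l>t_{l-1}$ for which $x(t_{l-1},t_l]$ has type $n_l$, if there is such a cut. The attempt \emph{succeeds at} $t_m$ if all its phases end.

Suppose that $M'\subseteq M$ is recurrent on $x$. We claim that $\pi$-attempts from $M'$-cuts succeed at arbitrarily early times. Put $M'_0=M'$, and let $M'_l\subseteq M$ mark the ends of phase $l$ of these attempts. If $M'_{l-1}$ is recurrent, then by (\ref{minimal}) there are $M'_{l-1}$-segments of type $n_l$ ending arbitrarily early. So $M'_l$ is recurrent. The claim follows by induction on $l$. We will apply it twice, so it involves only finitely many markers.

By (C2), $\Theta$ synchronizes $K=\{\Theta[n]:n\in P\}$. Fix $\tau,Z,E,r_1,\ldots,r_m$ as in the definition, and fix a pattern $\pi=(n_1,\ldots,n_m)$ with $\Theta[n_l]=r_l$. A selector can follow only one attempt at a time, and an attempt may never end. We therefore need starting points so far apart that abandoning an attempt at the next starting point loses nothing.

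\emph{Spacing the attempts.} There is a pattern $\rho=(a_1,\ldots,a_j)$ such that, for each $\nu\in N^1$ and $n\in N$, some $i\in\{1,\ldots,j\}$ satisfies
\begin{equation}\label{universal}
\nu a_1\cdots a_i=n\qquad\text{or}\qquad n\notin\nu a_1\cdots a_iP .
\end{equation}
To build it, begin with any $a_1\in P$ and treat the pairs $(\nu,n)$ in turn. If the second alternative fails for the pattern built so far, append an element of $P$ that makes the first one true.

Let $M_1$ mark the times at which $\rho$-attempts from $M$-cuts succeed. By the claim, $M_1$ is recurrent on $x$. The future of an unfinished $\rho$-attempt depends only on its phase and on the type of the word read since that phase began. There are at most $c=j(|N|+1)$ possibilities for these data. Hence, for any $t$, at most $c$ of the $M_1$-cuts after $t$ come from attempts that began before $t$. Among any $c+1$ of the $M_1$-cuts after $t$, one therefore ends an attempt that began at or after $t$.

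Apply Lemma 6(b) to $M_1$ with $k=m(c+1)$, discard the covered set, and call the resulting marker $M_0$. It is recurrent on $x$, and every $M_0$-block contains $m$ successful $\rho$-attempts $I_1,\ldots,I_m$, one after another without overlap.

Choose an $M_0$-cut $t^*$ so early that all $M$-segments ending by $t^*$ have types in $P$. Consider a $\pi$-attempt from an $M_0$-cut $t_0$ that succeeds by $t^*$. We show that it succeeds by the next $M_0$-cut. Take $I_1,\ldots,I_m$ in the $M_0$-block beginning at $t_0$. It suffices to prove, by induction on $l$, that phase $l$ ends by the end of $I_l$.

Let $o_0<\cdots<o_j$ be the beginning of $I_l$ and the ends of its phases. We have $t_{l-1}\le o_0$. Put $\nu=\eta(x(t_{l-1},o_0])$, so that $x(t_{l-1},o_i]$ has type $\nu a_1\cdots a_i$. Suppose that $t_l>o_j$, and apply (\ref{universal}) to $(\nu,n_l)$. The first alternative would have ended phase $l$ by $o_i$. The second is impossible too, because
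\[
n_l=\nu a_1\cdots a_i\,\eta(x(o_i,t_l])
\]
and the last factor is in $P$. So $t_l\le o_j$, as required.

Call $t$ a \emph{reset} if a $\pi$-attempt from an $M_0$-cut succeeds at $t$, and $t$ is not later than the next $M_0$-cut. Being a reset is a regular property of $x_{\le t}$. By the claim applied to $M_0$, and by what we have just shown, $x$ has arbitrarily early resets.

\emph{The selector.} The selector runs the following procedure from the most recent earlier reset. It keeps a register $s\in Z$, equal to $1$ at the reset. Whenever it stops using a plan, it multiplies $s$ on the right by the $h$-value of the piece of trace that this plan produced.
\begin{itemize}
\item If the reset is not an $M_0$-cut, use a fixed plan admissible at $1$ until the next $M_0$-cut.
\item At each $M_0$-cut, take indices $i_1,\ldots,i_m$ provided by the definition of synchronization for the current value of $s$, and begin a $\pi$-attempt. During phase $l$ use the plan with index $i_l$, started afresh. If the attempt has not succeeded by the next $M_0$-cut, abandon it there.
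\end{itemize}
If there is no earlier reset, or if the register has left $Z$, the output is a fixed letter. Cuts and resets are regular properties of the input, and the procedure needs finite memory. So this is a finite-state selector.

Before $t^*$, each plan is used on an $M$-segment, whose record lies in $K$. By induction, each plan is admissible at the current value of the register, and the register stays in $Z$. In a successful attempt the phases have the records $r_1,\ldots,r_m$, so the register ends in $E$. Thus the trace between two consecutive early resets has its value in $E$.

By Ramsey's theorem, an infinite product of elements of the semigroup $E$ equals $s^{-\omega}s'$ for some $s,s'\in E$. This is $\tau s'=(s')^{-\omega}s'=\tau$. So at every early reset the trace has value $\tau$. When a plan is started with register $s$, the trace has value $\tau s$, which is the start of that plan. While the plan is in use, the value is the start of one of its residuals. Hence the value is in $W$ at all early times, and the selector starts well on $x$. $\square$

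\pf{Proof that (2) implies (3).} Apply Lemma 7 to the marker $M=A^{-\omega}$, which is recurrent on every past, and to all nonempty $P\subseteq N$. It follows that $A^{-\omega}$ is covered. Lemma 5 gives the selector. This completes the proof of Theorem 1. $\square$

\section{An Application: Computing Selectors for Hybrid ASP Programs}

Consider programs with finitely many rules and a finite set $\mathit{Lit}$ of literals. Their positions are the pairs $(k\Delta t,c)$, where $k\in\mathbb Z$ and $c$ ranges over a finite set $C$ of parameter values. The outside source supplies a \emph{signal} $x\in A^{\mathbb Z}$, where $A$ is finite.

Such a program $\Pi$ is \emph{regular} if the conditions
\[
\mathbf p\in J,\qquad \bar{\mathbf p}\in O\text{ and }H(\bar{\mathbf p}),\qquad \bar{\mathbf p}\in O\text{ and }\mathbf q\in\mathit{Adv}(\bar{\mathbf p})
\]
are given, for each rule and each choice of parameter values, by MSO formulas. These formulas are evaluated in the past $x_{\le k}$, where $k\Delta t$ is the time of $\mathbf p$, $\mathbf p_n$ or $\mathbf q$, respectively. The times of the other positions are their free variables. That is, a rule may look arbitrarily far back and test any regular property of the signal, but it does not know the absolute time.

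Let $B$ be the set of subsets of $\mathit{Lit}\times C$, so that a letter of $B$ is the state at one time. Let $G\subseteq(A\times B)^{-\omega}$ be a regular \emph{goal}, which may be trivial. A \emph{selector for $\Pi$ and $G$} is a function $f:A^{-\omega}\to B$ such that, for every signal $x$, the states $f(x_{\le k})$, $k\in\mathbb Z$, form an answer set of $\Pi$, and $\hat f(x_{\le k})\in G$ for all $k$.

\stmt{The algorithm.} Informally, we express the answer sets of the bottom programs in MSO and then search through the finite-state selectors. Theorem 1 guarantees that the search misses nothing that a Borel selector could achieve.

Formally, let $R_\Pi$ consist of the pasts $(x,y)$ in which $y$ is an answer set of the bottom of $\Pi$ at time $0$, for the input $x$. A set of (literal, position) pairs is a finite tuple of sets of times. The closure property in Section 1 is an MSO condition on two such tuples, and so is the property of being the least closed set. Hence an MSO sentence for $R=R_\Pi\cap G$ can be written down from $\Pi$ and $G$.

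The algorithm lists all families $(\varphi_b)_{b\in B}$ of MSO sentences about input pasts. For each family it tests whether the sentences partition $A^{-\omega}$, and whether the selector that they define realizes $R$. Both tests ask whether an MSO sentence holds in all pasts, so they are decidable. The algorithm returns the first family that passes.

\stmt{Theorem 2.} \emph{Let $\Pi$ be a regular Hybrid ASP program and $G$ a regular goal. The algorithm halts if and only if there is a Borel selector for $\Pi$ and $G$. When it halts, it returns a finite-state selector for $\Pi$ and $G$.}

\pf{Proof.} By the splitting property in Section 1, the states $f(x_{\le k})$ form an answer set if and only if $\hat f(x_{\le k})\in R_\Pi$ for all $k$. Every past is an initial part of a signal. So the selectors for $\Pi$ and $G$ are exactly the selectors that realize $R$. Now apply Theorem 1. $\square$

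\medskip
Call a requirement $R$ \emph{deterministic} if for every $z\in R$ and $a\in A$ there is at most one $b$ with $z(a,b)\in R$. For example, $R_\Pi\cap G$ is deterministic when all rules of $\Pi$ are stationary and the dependencies within a single time have no cycle through $\mathit{not}$. Indeed, the next state is then an answer set of an ordinary stratified program. Even so, a selector need not exist, since there is no first state from which to compute the others.

\stmt{Theorem 3.} \emph{It is decidable whether a given deterministic regular requirement is realized by a Borel selector.}

\pf{Proof.} The set $W$ of starts of plans is computable. It is the largest subset of $F$ such that for every $\tau$ in it and every $a$, some $\tau\,h(a,b)$ is in it. Since $h$ is onto and $R$ is deterministic, this $b$ is unique. So there is exactly one plan for each $\tau\in W$, and it is computed by a finite automaton. Let $\Theta$ be the family of all plans. If any certificate exists, then $\Theta$ is one.

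The set $\Theta[A^+]$ is computable, so (C1) can be checked. For (C2) there are finitely many choices of $K,\tau,Z,E$. For each choice, a record $r\in K$ defines the relation
\[
\{(s,s\,r(i)):s\in Z,\ i\text{ admissible at }s\}
\]
on $Z$. These relations generate a finite semigroup, and we check whether some member relates every element of $Z$ to an element of $E$. Theorem 1 now gives the result. $\square$

\medskip
The first of the following examples shows that Theorem 1 fails for arbitrary selectors. The second shows what a selector can gain from an infinite past.

\stmt{Example 1.} Let $A=\mathbb F_2^2$. An output is a pair $(\lambda,c)$, where $\lambda$ is a nonzero linear functional on $A$ and $c\in\mathbb F_2$. The requirement is that for all $t$
\[
\lambda_t=\lambda_{t-1}\qquad\text{and}\qquad c_t=c_{t-1}+\lambda_t(x_t).
\]
That is, the system has to maintain one of three parity counters, and may choose which.

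Some selector realizes this requirement. Consider the graph on $A^{-\omega}$ with an edge from each $xa$ to $x$. Every vertex has exactly one outgoing edge, so a component contains at most one cycle. A cycle comes from a periodic past $\cdots uuu$. In its component choose $\lambda$ vanishing on the sum of the letters of $u$, and in the other components choose any $\lambda$. Using the axiom of choice, fix $c$ at one vertex of each component, and propagate it along the edges.

No Borel selector realizes it. Otherwise take a minimal idempotent $e$ of $\beta A^+$. The plan $\sigma_e$ continues some past in $R$, whose last output is $(\lambda,c)$, say. Its output on a word $u$ is then $(\lambda,c+\lambda(\sum u))$. Since $e$ is idempotent, the set of words with sum zero belongs to $e$. Take a letter $a$ with $\lambda(a)=1$. Then $\sigma_e$ and $\sigma_e\cdot(ae)$ give different outputs on the letter $0$, contrary to (\ref{fixed}).

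\stmt{Example 2.} Let $\mathcal A$ be a complete nondeterministic finite automaton with one initial state. A \emph{resolver} chooses its transitions while reading a word from left to right. The automaton is \emph{explorable} \cite{HK} if there are finitely many resolvers such that, on every word in its language, one of them produces an accepting run.

Let the input be divided into words by a new letter $\#$, and let the outputs be states of $\mathcal A$. Require that if infinitely many of these words are in the language of $\mathcal A$, then the outputs form an accepting run on infinitely many of them. This requirement has a Borel selector if and only if $\mathcal A$ is explorable.

If $\mathcal A$ is explorable, the selector follows the first resolver that accepts infinitely many words of the past, if there is one. Conversely, take a certificate and a word $w$ in the language. By (C1), some plan $\theta$ in it has $\theta[w\#]^{-\omega}\in F$. So the periodic repetition of its trace on $w\#$ meets the requirement, and $\theta$ produces an accepting run on $w$. Thus the finitely many plans, each followed as long as its moves are legal, show that $\mathcal A$ is explorable.

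\section{Conclusion}

For regular Hybrid ASP programs with an infinite past, and for regular requirements on the past in general, time-invariant Borel selectors achieve nothing that finite-state selectors cannot. Two questions remain.

First, we have no computable bound on the number of plans in a certificate. Such a bound would make the existence of a Borel selector decidable for all regular requirements. By Example 2 this problem includes the explorability of finite automata, whose decidability rests on the population games of \cite{BDGGG,HK}.

Second, our proof uses that the selector is the same function at all times. We do not know whether Borel selectors that also read the absolute time can always be replaced by finite-state selectors that read a periodic clock.

\end{document}
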